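# Sharp disturbance scaling and stability thresholds in bidirectional vehicle platoons with different asymmetry in position and velocity coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a string of $N$ double integrators with nearest-neighbour control, velocity asymmetry $h\ge0$ and position asymmetry $g\ge0$. Masses and gains lie between fixed positive bounds, and the velocity gains do not increase towards the tail. For $g=0$ and fixed $h>0$, with masses allowed to differ, the worst-case gain from disturbances to stored energy has exact order $N^2/\log^2N$. This corrects a linear bound stated by Herman, Knorn and Ahlén. Linear scaling is proved when the products of mass and position gain have bounded variation, which local tuning achieves for any admissible masses. For $0<g<2h/(1+h^2)$, the gain to a weighted energy, for which the earlier bound was exponential, is bounded independently of $N$. For identical vehicles, the exact condition for stability at every length is found. With unit parameters it is $g\le2h$, which disproves the conjecture that long strings are unstable whenever $g>h$.

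## 1 Introduction

Automated vehicles can drive at short distances only if disturbances do not build up along the string. The dependence of the control errors on the number of vehicles $N$ is therefore a basic measure of a platoon controller.

With relative measurements and constant spacing, neither linear predecessor following nor linear symmetric bidirectional control gives an $L_2$ gain independent of $N$ [1, 2]. Symmetric strings can be analysed by passivity [3]. Weighting the predecessor more heavily, by the same factor in position and velocity, gives a uniform stability margin [4] but exponential amplification [5].

Using different asymmetries is more promising, but harder to analyse because the two Laplacians do not commute. Hao and Barooah [4] obtained a stability margin of order $1/N$ for small velocity asymmetry in a PDE approximation, and listed general unequal asymmetry as an open problem. Transients were described in [6, 7] using conjectures that relate paths to rings. Necessary stability conditions for non-identical vehicles are studied in [8]. Position asymmetry is known to amplify travelling waves [9, 10].

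The closest work is that of Herman, Knorn and Ahlén [11], quoted here in its arXiv version. Its main theorem treats heterogeneous strings. It states a quadratic energy bound for symmetric coupling, a linear bound for asymmetry in velocity only, and an exponential bound on a weighted energy for asymmetry in position. It also conjectures that long strings are unstable when the position asymmetry is the larger one. Later designs such as serial consensus [12] obtain scalable bounds with other control laws. Here the control law of [11] is kept.

### 1.1 Problem formulation

Let $x_i$ be the deviation of vehicle $i$ from its desired position behind a leader moving at constant velocity. Put $x_0=0$, $v_i=\dot x_i$ and $\Delta_i=x_{i-1}-x_i$. The dynamics are
$$
m_i\dot v_i=(1+h)r_i\dot\Delta_i-(1-h)r_{i+1}\dot\Delta_{i+1}+(1+g)a_i\Delta_i-(1-g)a_{i+1}\Delta_{i+1}+d_i \tag{1}
$$
for $1\le i\le N$, with $r_{N+1}=a_{N+1}=0$. The asymmetries $h,g\ge0$ are called $h_{\rm p}$ and $h_\Delta$ in [11]. The energy and the disturbance gain are
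$$
H=\frac12\sum_i(m_iv_i^2+a_i\Delta_i^2),\qquad \Gamma_N=\sup\{H(t):\ t\ge0,\ H(0)=0,\ \|d\|_2\le1\}.
$$
The transfer matrix from $d$ to $(v,\Delta)$ is denoted by $G_N$.

### 1.2 Contributions

The following results hold under the assumptions of [11], which are recalled in Section 2.

1. For $g=0$, fixed $h>0$ and masses that may differ, the worst-case order of both $\Gamma_N$ and $\|G_N\|_\infty$ is $N^2/\log^2N$. The linear bound of [11] is thus false in its stated generality. See Section 3.
2. In the same setting, both gains are of order $N$ if the products $m_ia_i$ have bounded variation. Arbitrary relative perturbations of size $\varepsilon$ preserve this order exactly when $\varepsilon=O(N^{-1/2})$.
3. For $0<g<2h/(1+h^2)$, the weighted energy of [11] obeys a bound independent of $N$, in place of $c^N$. See Section 4.1.
4. For identical vehicles, the exact stability threshold in $g$ is found for every $h$. For positive $g$ strictly below it, the exponential growth rate of $\Gamma_N$ is determined. See Section 4.2.

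**Notation:** $|\cdot|$ is the Euclidean norm or the induced matrix norm, $\|\cdot\|_2$ the $L_2$ signal norm and $\|\cdot\|_\infty$ the $\mathcal H_\infty$ norm. The letters $c,C$ denote positive constants independent of $N$, and $\asymp$ means equality up to such factors.

## 2 Mathematical preliminaries

Both of the following assumptions are in force throughout.

**Assumption 1.** $m_i\in[\underline m,\overline m]$, $a_i\in[\underline a,\overline a]$ and $r_i\in[\underline r,\overline r]$ for $i\le N$, with positive bounds independent of $N$.

**Assumption 2.** $r_1\ge r_2\ge\dots\ge r_N$.

Let $M,A,R$ be the diagonal matrices of the $m_i,a_i,r_i$. Let $B$ have $1$ on the diagonal, $-1$ on the first superdiagonal and zeros elsewhere, and let $\langle B\rangle$ be its entrywise absolute value. Then $\Delta=-B^{\rm T}x$, and (1) reads
$$
M\ddot x+L\dot x+Kx=d,\qquad L=(B+h\langle B\rangle)RB^{\rm T},\quad K=(B+g\langle B\rangle)AB^{\rm T}.
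$$
The matrix $K$ is invertible. Put $Z(s)=Ms^2+Ls+K$.

For $u\in\mathbb C^N$ and $u_0=0$, the Cauchy–Schwarz inequality gives
$$
|u|\le N|B^{\rm T}u|, \tag{2}
$$
and summation by parts gives
$$
\operatorname{Re}u^*Lu=\sum_i r_i|u_i-u_{i-1}|^2+h\sum_i(r_i-r_{i+1})|u_i|^2\ge\underline r\big(|B^{\rm T}u|^2+h|u_N|^2\big). \tag{3}
$$

As in [11], the cases $g=h=0$, $g=0<h$ and $g>0$ are abbreviated SPSV, SPAV and APAV.

## 3 Symmetric position coupling

Let $g=0$ and $0\le h\le\overline h$, where $\overline h\ge1$ is fixed. In this section and in Appendices A and B, constants depend only on $\overline h$ and the bounds in Assumption 1.

Since $\dot H=-v^{\rm T}Lv+v^{\rm T}d$, inequality (3) and the invariance principle give asymptotic stability. They also give $H(t)\le H(0)+\int_0^tv^{\rm T}d$. Hence, using superposition for the second inequality,
$$
\Gamma_N\le\|G_N\|_\infty,\qquad \sqrt{H(t)}\le\sqrt{H(0)}+\sqrt{\Gamma_N}\,\|d\|_2. \tag{4}
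$$

The relevant measure of heterogeneity involves only the products $m_ia_i$. A platoon is *of type $(V,\varepsilon)$* if there are $\zeta_i\in[\underline m\,\underline a,\overline m\,\overline a]$ with
$$
\sum_{i<N}\Big|\log\frac{\zeta_{i+1}}{\zeta_i}\Big|\le V,\qquad \frac1N\sum_{i\le N}\Big|\frac{m_ia_i}{\zeta_i}-1\Big|\le\varepsilon .
$$
Every platoon is of type $(0,1)$, as the choice $\zeta_i=\overline m\,\overline a$ shows.

**Theorem 1 (SPSV, SPAV).** *Let $g=0$ and $0\le h\le\overline h$.*

*(i) Every platoon of type $(V,\varepsilon)$ satisfies*
$$
\frac{cN^2}{1+hN}\le\Gamma_N\le\|G_N\|_\infty\le Ce^V\left(\frac{N^2}{1+hN}+\frac{\varepsilon^2N^2}{\log^2(2+\varepsilon^2hN)}\right). \tag{5}
$$

*(ii) Fix $m,a,r>0$. For every $N$ and $0<\varepsilon\le1/2$ there are masses $m_i\in[(1-\varepsilon)m,m]$ such that the platoon with $a_i=a$ and $r_i=r$ satisfies*
$$
\Gamma_N\ge\frac{c\,\varepsilon^2N^2}{\log^2(2+\varepsilon^2N)}. \tag{6}
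$$
*Here $c$ depends only on $m,a,r,\overline h$.*

The proof rests on the three lemmas below.

### 3.1 Scaling of the frequency response

The first lemma is proved in Appendix A.

**Lemma 2.** *For a platoon of type $(V,\varepsilon)$ and $\omega>0$:*

- *(a) $|G_N(j\omega)|\le CN^2$;*
- *(b) $|G_N(j\omega)|\le C(1+\omega^{-2})$;*
- *(c) $|G_N(j\omega)|\le Ce^V(N/h)\exp\big(C_1N(\omega^2+\varepsilon\omega)\big)$ if $h>0$ and $\omega\le1$, where $C_1$ is a constant.*

Lower bounds come from approximate undamped oscillations.

**Lemma 3.** *Suppose that $u\in\mathbb C^N\setminus\{0\}$ and $\omega,\eta>0$ satisfy*
$$
\eta\le C_0\omega,\qquad |B^{\rm T}u|\le C_0\omega|u|,\qquad |Z(j\omega)u|\le C_0\eta\omega|u|. \tag{7}
$$
*Then $\Gamma_N\ge c/\eta$, where $c$ also depends on $C_0$.*

*Proof.* Fix a smooth $\psi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. The trajectory $x(t)=\psi(1-\eta t)e^{j\omega t}u$, $0\le t\le1/\eta$, starts from the zero state. It is produced by
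$$
d(t)=e^{j\omega t}\big[\psi Z(j\omega)u-\eta\psi'(2j\omega M+L)u+\eta^2\psi''Mu\big].
$$
Since $|Lu|\le C|B^{\rm T}u|$, (7) gives $\int_0^{1/\eta}|d|^2\le C\eta\omega^2|u|^2$. The real and imaginary parts of $x$ are real trajectories. Their energies at time $1/\eta$ add up to at least $\underline m\omega^2|u|^2/2$ and at most $\Gamma_N\int_0^{1/\eta}|d|^2$. ∎

The next lemma is proved in Appendix B.

**Lemma 4.** *In the setting of Theorem 1(ii) there are constants $Y_0,C_0$ with the following property. If $\varepsilon^2N\ge Y_0$, then the masses and a vector $u\neq0$ can be chosen so that (7) holds with $\eta=\omega^2$ and $\omega\asymp\log(\varepsilon^2N)/(\varepsilon N)$.*

*Proof of Theorem 1.* (i) Consider first the upper bound. For $hN\le1$ it follows from Lemma 2(a). For $hN>1$ put
$$
Y=\varepsilon^2hN,\qquad l=\log(2+Y),\qquad \omega_0=\min\Big\{\sqrt{h/(\overline hN)},\ \frac{l}{2C_1\varepsilon N}\Big\}\le1,
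$$
where the second entry is omitted if $\varepsilon=0$. For $\omega\ge\omega_0$, Lemma 2(b) gives the bound $C(N/h+\varepsilon^2N^2/l^2)$. For $0<\omega\le\omega_0$, Lemma 2(c) gives
$$
|G_N(j\omega)|\le Ce^V\frac Nh\sqrt{2+Y}\le Ce^V\frac Nh\Big(1+\frac Y{l^2}\Big)=Ce^V\Big(\frac Nh+\frac{\varepsilon^2N^2}{l^2}\Big).
$$
Since $N/h\le2N^2/(1+hN)$, the upper bound follows.

For the lower bound, let $K\phi=\omega^2M\phi$ with $\phi\ne0$ real and $\omega>0$ minimal. Inequality (2) and the test vector $(1,2,\dots,N)$ in the Rayleigh quotient give $\omega\asymp1/N$. Also $|B^{\rm T}\phi|\le C\omega|\phi|$. Define the purely imaginary vector $\tilde\phi$ by
$$
B^{\rm T}\tilde\phi=-j\omega A^{-1}RB^{\rm T}\phi .
$$
Then $|B^{\rm T}\tilde\phi|\le C\omega^2|\phi|$, and $|\tilde\phi|\le C\omega|\phi|$ by (2). The vector $u=\phi+\tilde\phi$ satisfies $|u|\ge|\phi|$ and
$$
Z(j\omega)u=j\omega h\langle B\rangle RB^{\rm T}\phi+(j\omega L-\omega^2M)\tilde\phi .
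$$
So (7) holds with $\eta=h\omega+\omega^2\asymp(1+hN)/N^2$, and Lemma 3 applies.

(ii) For $\varepsilon^2N\ge Y_0$, combine Lemmas 3 and 4. Otherwise $\varepsilon^2N^2\le Y_0N$, and (6) follows from the bound $\Gamma_N\ge cN$ contained in (i). ∎

**Remark 5.** The proof of the linear bound in [11] uses $v^{\rm T}Lv\ge\sigma_{\min}(L)|v|^2$, which can fail for nonsymmetric $L$. For constant $r_i$, $N\ge2$ and $v_i=\sin(\pi i/N)$, (3) gives $v^{\rm T}Lv\le C|v|^2/N^2$ for every $h$. Suppose that $H(t)\le H(0)+\gamma\|d\|_2^2$ for all initial states. Starting with this $v$ and applying $d=v/(2\gamma)$ for a short time forces $\gamma\ge|v|^2/(4v^{\rm T}Lv)\ge cN^2$. So even for identical vehicles, linear scaling has to be stated in a form such as (4).

## 4 Asymmetric position coupling

Two thresholds appear. The first is valid for all masses and gains. The second is exact for identical vehicles.

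### 4.1 Heterogeneous strings, $g\le2h/(1+h^2)$

For $g<1$, consider the weighted energy introduced in [11],
$$
H_\Delta=\frac12\sum_iE_i\big(m_iv_i^2+(1+g)a_i\Delta_i^2\big),\qquad E_i=\Big(\frac{1-g}{1+g}\Big)^{i-1}.
$$
Put
$$
g_0=\frac{2h}{1+h^2},\qquad \kappa=\frac{|1-gh|}{\sqrt{1-g^2}}.
$$
Since $(1-g^2)-(1-gh)^2=(1+h^2)g(g_0-g)$, we have $\kappa\le1$ for $g\le g_0$, and $\kappa<1$ for $0<g<g_0$.

**Theorem 6 (APAV).** *If $0\le g\le g_0$ and $g<1$, then the platoon is asymptotically stable for every $N$, and*
$$
H_\Delta(t)\le H_\Delta(0)+\frac{\|d\|_2^2}{4\underline r\,(1-\kappa+\kappa N^{-2})}. \tag{8}
$$
*For $0<g<g_0$, the coefficient of $\|d\|_2^2$ is bounded independently of $N$.*

*Proof.* Let $E=\operatorname{diag}(E_i)$. Because $(1+g)E_i=(1-g)E_{i-1}$, the position terms cancel and $\dot H_\Delta=-v^{\rm T}ELv+v^{\rm T}Ed$.

Write $L=\sum_{k=1}^N(r_k-r_{k+1})L_k$, where $L_k$ is obtained from $L$ by setting the first $k$ velocity gains to $1$ and the others to $0$. With $y=E^{1/2}v$ and $y_0=0$,
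$$
\begin{aligned}
v^{\rm T}EL_kv&=2\sum_{i<k}y_i^2+(1+h)y_k^2-\frac{2(1-gh)}{\sqrt{1-g^2}}\sum_{i\le k}y_iy_{i-1}\\
&\ge(1-\kappa)\sum_{i\le k}y_i^2+\kappa\sum_{i\le k}\big(|y_i|-|y_{i-1}|\big)^2 .
\end{aligned}
$$
These forms are nonnegative, and so are their coefficients by Assumption 2. Keeping only $k=N$ and using (2) gives $v^{\rm T}ELv\ge\mu|y|^2$ with $\mu=\underline r(1-\kappa+\kappa N^{-2})$. As $E\le I$,
$$
\dot H_\Delta\le-\mu|y|^2+|y||d|\le|d|^2/(4\mu),
$$
which integrates to (8). For $d=0$, a trajectory with $\dot H_\Delta\equiv0$ has $v\equiv0$, hence $Kx=0$ and $x=0$. The invariance principle gives asymptotic stability. ∎

**Remark 7.** The weights $E_i$ discount the tail, so (8) does not imply string stability. For the unweighted energy it gives $\Gamma_N\le C\big(\frac{1+g}{1-g}\big)^N$ when $0<g<g_0$. Theorem 8(iii) shows that exponential growth does occur.

### 4.2 Identical vehicles, arbitrary $g$ and $h$

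Let $m_i=m$, $a_i=a$ and $r_i=r$. Define
$$
f=(1+g)a+(1+h)rs,\qquad b=(1-g)a+(1-h)rs,\qquad q=ms^2+f+b .
$$
Let $\lambda_\pm(s)$ be the roots of $\lambda^2-q\lambda+fb=0$. On the imaginary axis they are labelled so that $|\lambda_+|\ge|\lambda_-|$. Put
$$
g_*=\frac{2h}{1+h^2}\Big(1+\frac{h^2r^2}{ma}\Big). \tag{9}
$$

**Theorem 8.** *For identical vehicles and any $g,h\ge0$:*

- *(i) if $g\le g_*$, the platoon is asymptotically stable for every $N$;*
- *(ii) if $g>g_*$, it has a pole with positive real part for all sufficiently large $N$;*
- *(iii) if $0<g<g_*$, then $\lim_{N\to\infty}\Gamma_N^{1/N}=\Lambda^2$, where $\Lambda=\max_{\omega\in\mathbb R}|f(j\omega)/\lambda_+(j\omega)|>1$.*

The proof is in Appendix C. The quotient $f/\lambda_+$ is the wave transfer function of [9]. That position asymmetry pushes its peak above one is shown in [9, 10].

**Remark 9.** The threshold $g_*$ decreases to $g_0$ as $r^2/(ma)\to0$. Hence for every $g>g_0$ some choice of identical vehicles makes all long strings unstable. No threshold larger than $g_0$ is therefore possible in Theorem 6 without further information on the parameters.

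## 5 Examples

*Cars and trucks.* Let $g=0$, fix $h>0$, and consider two vehicle masses. With identical controllers and a bounded number of single-type groups, $V$ is bounded and $\varepsilon=0$, so $\Gamma_N\asymp N$. With $a_i=\zeta/m_i$ for a constant $\zeta$, the same order holds for every ordering of the vehicles.

*Unit parameters.* For $m=a=r=1$, (9) gives $g_*=2h$. Strings of every length are thus stable in the sector $h<g\le2h$, where [11] conjectures instability. Theorem 8(iii) also confirms, for these parameters, the exponential scaling conjectured in [11] for $1\le g\le h$.

*Heterogeneous strings with $g>h$.* For $h=1/2$ and $g=3/5$ we have $\kappa=7/8$. Every admissible platoon is stable and satisfies $H_\Delta(t)\le H_\Delta(0)+2\|d\|_2^2/\underline r$.

*Large velocity asymmetry.* For $h=2$ and $ma=100r^2$ we have $g_*=0.832$. Long strings with $g=0.9$ are unstable. So the stability condition $g\le h$, $g<1$ of [11] is not sufficient in general when $h>1$.

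## 6 Summary and discussion

The following theorem collects the scaling laws.

**Theorem 10.** *Let Assumptions 1 and 2 hold with $\underline m<\overline m$, and fix $g$ and $h$.*

- *(SPSV) Every platoon has $\Gamma_N\asymp N^2$.*
- *(SPAV) The supremum of $\Gamma_N$ over all platoons is $\asymp N^2/\log^2N$ for $N\ge2$. For fixed $V$, the supremum over platoons of type $(V,\varepsilon)$ is*
$$
\asymp N+\frac{\varepsilon^2N^2}{\log^2(2+\varepsilon^2N)},
$$
*uniformly in $0\le\varepsilon\le\varepsilon_0:=\min\{1/2,\,1-\underline m/\overline m\}$.*
- *(APAV) If $0<g<g_0$, then $H_\Delta(t)\le H_\Delta(0)+C\|d\|_2^2$. Identical vehicles form asymptotically stable strings of every length if and only if $g\le g_*$.*

*The first two statements also hold for $\|G_N\|_\infty$.*

*Proof.* The first statement is (5) with $h=0$. For fixed $h>0$ we have $\log(2+\varepsilon^2hN)\asymp\log(2+\varepsilon^2N)$. The platoons of Theorem 1(ii) with $m=\overline m$ are of type $(0,\varepsilon)$, so (5) and (6) give the displayed order. For the supremum over all platoons, use type $(0,1)$ in (5) and $\varepsilon=\varepsilon_0$ in (6). The last statement follows from Theorems 6 and 8. ∎

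### 6.1 Discussion of Theorem 10

By (3), with constant $r_i$, velocity asymmetry removes additional energy only at the last vehicle. It helps only if waves reach the tail. Changes of the impedance $\sqrt{m_ia_i}$ reflect waves, and periodic changes can trap them near the leader. Internal damping limits the lifetime of a trapped wave of frequency $\omega$ to order $\omega^{-2}$. Trapping becomes effective at $\omega\asymp(\log N)/N$, which explains the worst-case order.

The design rule is $g=0$, $h>0$ and $a_i=\zeta/m_i$, so heavier vehicles get softer position coupling. Each vehicle needs only its own mass and that of its follower, with relative accuracy $O(N^{-1/2})$. By (5), no admissible gains with $g=0$ and bounded $h$ give a better order.

### 6.2 Future directions

Three questions are left open:

- The logarithms in (5) and (6) need not match when $h\to0$ as $N$ grows.
- The stability threshold for heterogeneous strings with prescribed parameter bounds is not determined.
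- Velocity gains violating Assumption 2 are not treated.

## Appendix A. Proof of Lemma 2

Let $(v,\Delta)=G_N(j\omega)d$ with $d\in\mathbb C^N$, and put $X^2=|v|^2+|\Delta|^2$. Then $j\omega\Delta=-B^{\rm T}v$ and $j\omega Mv=BA\Delta-Lv+d$. Multiplying by $v^*$ gives
$$
j\omega(v^*Mv-\Delta^*A\Delta)+v^*Lv=v^*d .
$$
Using (3) and $|Lv|\le C\omega|\Delta|$, we obtain
$$
\underline r\big(\omega^2|\Delta|^2+h|v_N|^2\big)\le|v||d|, \tag{10}
$$
$$
|v^*Mv-\Delta^*A\Delta|\le C|v||\Delta|+|v||d|/\omega . \tag{11}
$$

(a) By (2), $|v|\le N\omega|\Delta|$. With this, (10) gives $|v|\le CN^2|d|$, and (11) gives $|\Delta|\le C(|v|+N|d|)$.

(b) By (11), $|v|^2\le C(|\Delta|^2+|v||d|/\omega)$. With (10) this gives $X^2\le C(\omega^{-2}+\omega^{-1})X|d|$.

(c) We propagate the solution from the tail to the front. This is a discrete version of the sidewise energy estimate for strings with coefficients of bounded variation; see [13, 14].

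Put $f_i=a_i+j\omega(1+h)r_i$ and $b_i=a_i+j\omega(1-h)r_i$. Both have modulus at least $\underline a$. Let $w_{i-1}=b_i\Delta_i$ for $1\le i\le N$, and $w_N=0$. The equations become
$$
f_i\Delta_i=w_i+j\omega m_iv_i-d_i,\qquad v_{i-1}=v_i+j\omega\Delta_i .
$$
For $\omega\le1$ we have $1/f_i=1/a_i+O(\omega)$ and $b_i/f_i=1-2j\omega hr_i/a_i+O(\omega^2)$. Hence $y_i=(v_i,w_i)^{\rm T}$ satisfies
$$
y_{i-1}=(I+j\omega J_i)y_i+e_i,\qquad J_i=\frac1{a_i}\begin{bmatrix}0&1\\ \zeta_i&-2hr_i\end{bmatrix},
$$
where $|e_i|\le C(\omega^2+\omega\varepsilon_i)|y_i|+C|d_i|$ and $\varepsilon_i=|m_ia_i/\zeta_i-1|$.

The matrix $\operatorname{diag}(\zeta_i,1)J_i$ is real symmetric. In the norm $|y|_i^2=y^*\operatorname{diag}(\zeta_i,1)y$, the terms of first order in $\omega$ therefore cancel:
$$
|(I+j\omega J_i)y|_i^2=|y|_i^2+\omega^2|J_iy|_i^2 .
$$
It follows that
$$
|y_{i-1}|_i\le e^{C(\omega^2+\omega\varepsilon_i)}|y_i|_i+C|d_i| .
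$$
Passing from $|\cdot|_i$ to $|\cdot|_{i-1}$ costs a factor of at most $\exp(\frac12|\log(\zeta_i/\zeta_{i-1})|)$. Iterating from $y_N=(v_N,0)^{\rm T}$ and using $\sum|d_i|\le\sqrt N|d|$ gives
$$
\max_{0\le i\le N}|y_i|^2\le CW\big(|v_N|^2+N|d|^2\big),\qquad W=e^{V+C_1N(\omega^2+\varepsilon\omega)}\ge1 .
$$
Summing over $i$ and using (10) gives $X^2\le CNW(X|d|/h+N|d|^2)$. Since $h\le\overline h$, this implies $X\le CNW|d|/h$. ∎

## Appendix B. Proof of Lemma 4

The masses will form a discrete quarter-wave mirror, as in optics. Related oscillating densities were used by Castro and Zuazua [13] to localise waves on a continuous string. The constants here depend only on $m,a,r,\overline h$.

**Step 1: a decaying wave.** Let $c_1\in(0,1]$ be a constant fixed in Step 2. Let $p\ge2$ be an integer, fixed in Step 4, with $c_1\varepsilon p\ge1$ and $6p\le N$. Put
$$
n=p+\lfloor c_1\varepsilon p\rfloor,\quad \ell=p+n\le3p,\quad k=\frac\pi{2p},\quad k'=\frac\pi{2n},\quad \vartheta=\frac{\sin k'}{\sin k}=:e^{-\alpha\ell}.
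$$
Concavity of the sine gives $\vartheta\ge p/n\ge1/2$. Also $1-\vartheta\ge(1-p/n)\cos k\ge c_1\varepsilon/6$. Hence $\alpha\ge c_2\varepsilon/p$ with $c_2=c_1/18$.

Define $w_i$ for $i\ge0$ by
$$
w_i=\sin(ki)\quad(0\le i\le p),\qquad w_i=\sin\big(k'(\ell-i)\big)\quad(p\le i\le\ell),\qquad w_{i+\ell}=-\vartheta w_i .
$$
Then for all $i\ge1$,
$$
w_{i-1}+w_{i+1}=2\gamma_iw_i\quad\text{with some }\gamma_i\in[\cos k,\cos k'].
$$
Indeed, inside the two pieces $\gamma_i$ is $\cos k$ or $\cos k'$. At $i=p$ it is their mean. At $i=\ell$ both sides vanish by the choice of $\vartheta$.

**Step 2: the masses.** Write $a+j\omega hr=\rho e^{j\theta}$, and let $\omega>0$ solve $m\omega^2=2a-2\rho\cos k$. This equation is equivalent to
$$
m\omega^2+2(\rho-a)\cos k=2a(1-\cos k).
$$
Since $\rho$ is nondecreasing in $\omega$ and $0\le\rho-a\le\omega^2h^2r^2/(2a)$, there is a unique solution. It satisfies $\omega\asymp k\asymp1/p$, with constants independent of $c_1$. Set
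$$
m_i=\frac{2a-2\rho\gamma_i}{\omega^2}=m-\frac{2\rho(\gamma_i-\cos k)}{\omega^2}.
$$
We have $0\le\gamma_i-\cos k\le k(k-k')\le c_1\varepsilon k^2$. Fix $c_1$ so small that $m_i\in[(1-\varepsilon)m,m]$.

The sequence $U_i=e^{j\theta i}w_i$ now satisfies
$$
(2a-\omega^2m_i)U_i=(a+j\omega hr)U_{i-1}+(a-j\omega hr)U_{i+1}. \tag{12}
$$
Since $0\le\theta\le C\omega$, we have $|U_i|\le Ce^{-\alpha i}$ and $|U_{i\pm1}-U_i|\le C\omega e^{-\alpha i}$. Then (12) gives $|U_{i-1}-2U_i+U_{i+1}|\le C\omega^2e^{-\alpha i}$.

**Step 3: the cut-off.** With $\psi$ from Lemma 3, let $\psi_i=\psi(i/N)$ and $u_i=\psi_iU_i$. As $u_0=u_N=u_{N+1}=0$, every row of $Z(j\omega)u$, including the last, equals
$$
\big[(2a-\omega^2m_i)u_i-(a+j\omega hr)u_{i-1}-(a-j\omega hr)u_{i+1}\big]+j\omega r(2u_i-u_{i-1}-u_{i+1}).
$$
The first and second differences of $\psi_i$ are $O(N^{-1})$ and $O(N^{-2})$, and $N^{-1}\le C\omega$. So the last term is $O(\omega^3e^{-\alpha i})$. By (12), the bracket vanishes for $i+1\le N/2$. For the other $i$ it equals
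$$
-a(\psi_{i-1}-2\psi_i+\psi_{i+1})U_i+O(\omega N^{-1}e^{-\alpha i})=O(\omega N^{-1}e^{-\alpha i}).
$$
With $S^2=\sum_{i=1}^Ne^{-2\alpha i}$, this gives
$$
|Z(j\omega)u|\le C\omega\big(\omega^2+N^{-1}e^{-\alpha N/2}\big)S,\qquad |B^{\rm T}u|\le C\omega S .
$$
On each complete period, $\sum w_i^2\ge c\sum e^{-2\alpha i}$. Since $\ell\le N/2$, the complete periods contained in $[0,N/2]$ cover $[0,N/4]$. As $e^{-2\alpha i}$ is decreasing, $|u|\ge cS$.

**Step 4: the period.** Put $Y=\varepsilon^2N$ and $p=\lfloor c_2\varepsilon N/(2\log Y)\rfloor$. Then $\varepsilon p\ge c_2Y/(2\log Y)-1$. For $Y\ge Y_0$ with $Y_0$ large, the requirements of Step 1 hold and $p\asymp\varepsilon N/\log Y$. Finally $\alpha N/2\ge\log Y$, so
$$
N^{-1}e^{-\alpha N/2}\le(\varepsilon N)^{-2}\le C\omega^2 .
$$
This proves (7) with $\eta=\omega^2$. ∎

## Appendix C. Proof of Theorem 8

After rescaling time and force, we may assume $a=r=1$ and $m=2\nu$, where $\nu$ is the original value of $ma/(2r^2)$. This changes $\Gamma_N$ only by a constant factor. Now
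$$
q=2(\nu s^2+s+1),\qquad g_*=\frac{h(2+h^2/\nu)}{1+h^2}.
$$
Constants in this appendix may depend on $\nu,g,h$.

The matrix $Z(s)$ is tridiagonal, with subdiagonal $-f$, superdiagonal $-b$ and diagonal $(q,\dots,q,q-b)$. Its determinant $P_N$ satisfies $P_N=qP_{N-1}-fbP_{N-2}$ with $P_0=1$ and $P_1=q-b$. For $\lambda_+\ne\lambda_-$ we thus have
$$
P_N=\frac{(\lambda_+-b)\lambda_+^N-(\lambda_--b)\lambda_-^N}{\lambda_+-\lambda_-},\qquad (\lambda_+-b)(\lambda_--b)=-2\nu s^2b . \tag{13}
$$

**An auxiliary quartic.** For $\tau\ge0$ let $\Phi_\tau=(1+\tau)q^2/4-fb$. Where $q\ne0$, write $\lambda_\pm=\frac q2(1\pm w)$. The two moduli agree exactly when $w$ is imaginary, that is, when $\Phi_\tau(s)=0$ for some $\tau=-w^2\ge0$.

The coefficients $\varphi_4,\dots,\varphi_0$ of $\Phi_\tau$ are
$$
(1+\tau)\nu^2,\quad 2\nu(1+\tau),\quad 2\nu(1+\tau)+\tau+h^2,\quad 2(\tau+gh),\quad \tau+g^2 .
$$
A quartic with positive coefficients is Hurwitz if and only if $D=\varphi_3\varphi_2\varphi_1-\varphi_4\varphi_1^2-\varphi_3^2\varphi_0$ is positive. Expanding gives
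$$
D=4\nu(1+\tau)\big[\tau^2+\beta(g)\tau+\nu(1+h^2)g(g_*-g)\big],\qquad \beta(g)=h^2+gh+\nu(1-g^2). \tag{14}
$$
The function $\beta$ is concave, $\beta(0)>0$, and
$$
\nu(1+h^2)^2\beta(g_*)=\nu^2(1-h^2)^2+\nu h^2(3+h^4)+h^4>0 .
$$
So $\beta>0$ on $[0,g_*]$. Consequently,
$$
\Phi_\tau\text{ is Hurwitz if }\ (\tau>0,\ 0\le g\le g_*)\ \text{ or }\ (\tau=0,\ 0<g<g_*). \tag{15}
$$

**(i)** At $g=0$ the platoon is stable by Theorem 6. The leading coefficient of $P_N$ does not depend on $g$, and $P_N(0)=(1+g)^N\ne0$. By continuity of the roots, it suffices to exclude $P_N(j\omega)=0$ for $\omega>0$ and $0\le g\le g_*$.

Suppose there is such a root. Evaluate all polynomials at $j\omega$, and let $\sigma^2=fb$. A tridiagonal determinant depends on the off-diagonal entries only through the products of opposite pairs. So replacing both $-f$ and $-b$ off the diagonal by $-\sigma$ gives a singular matrix. Let $y$ be a unit null vector, with $y_0=0$. Multiplying by $y^*$ gives
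$$
q=\xi\sigma+|y_N|^2b,\qquad \xi=2\operatorname{Re}\sum_i\bar y_iy_{i-1}. \tag{16}
$$
Moreover,
$$
|\xi|+|y_N|^2\le2-\sum_i\big(|y_i|-|y_{i-1}|\big)^2<2 .
$$
We have $\operatorname{Im}q=2\omega$ and $\operatorname{Im}b\le\omega$. Taking imaginary parts in (16) therefore forces $|\operatorname{Im}\sigma|>\omega$.

This excludes $g=h=0$, so $|f|^2-|b|^2=4g+4h\omega^2>0$. Put $z=f/\sigma$. Then $b/\sigma=1/z$ and $|z|>1$. If $z$ were real, then $2\omega=\operatorname{Im}(f+b)=(z+1/z)\operatorname{Im}\sigma$ would have modulus above $2\omega$. So $z$ is not real. Changing the signs of $\sigma$ and $\xi$ if necessary, assume $\operatorname{Im}z>0$. Then
$$
\operatorname{Im}\frac{f+b}\sigma=(1-|z|^{-2})\operatorname{Im}z>0,\qquad \operatorname{Im}\frac q\sigma=|y_N|^2\operatorname{Im}\frac1z\le0 .
$$
Since $q=f+b-2\nu\omega^2$, there is $\nu'\in(0,\nu]$ with $f+b-2\nu'\omega^2=\xi'\sigma$ and $\xi'$ real. Imaginary parts give $0<|\xi'|<2$.

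Thus $j\omega$ is a root of the quartic $\Phi_\tau$ formed with $\nu'$ in place of $\nu$, for $\tau=4/\xi'^2-1>0$. But $g\le g_*(\nu)\le g_*(\nu')$, so this contradicts (15).

**(ii)** If $g>g_*$, then (14) is negative for some small $\tau>0$. Hence $\Phi_\tau$ has a root $s_0$ with $\operatorname{Re}s_0>0$. Otherwise $\Phi_\tau(s+\delta)$ would be Hurwitz for all $\delta>0$, giving $D\ge0$ in the limit.

Since $q$ is Hurwitz, $q(s_0)\ne0$. So $\lambda_\pm(s_0)=\frac{q(s_0)}2(1\pm j\sqrt\tau)$ are distinct, nonzero and of equal modulus. In particular $b(s_0)\ne0$, and (13) gives $\lambda_\pm(s_0)\ne b(s_0)$.

The rest is the classical argument for limits of zeros [15]. On a small disc around $s_0$ in the open right half-plane, choose $\lambda_\pm$ analytic and write
$$
\lambda_+/\lambda_-=e^{F},\qquad (\lambda_--b)/(\lambda_+-b)=e^{F_1},
$$
with $F,F_1$ analytic. The value $F(s_0)$ is imaginary. The function $F$ is not constant, because $2+2\cosh F=q^2/(fb)$ is not.

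Choose integers $k_N$ with $2\pi jk_N/N\to F(s_0)$. The functions $F-F_1/N-2\pi jk_N/N$ converge locally uniformly to $F-F(s_0)$. By Hurwitz's theorem on zeros, they vanish somewhere in the disc for all large $N$. By (13), each such zero is a root of $P_N$.

**(iii)** Let $s=j\omega$. By (15), $|\lambda_+|>|\lambda_-|$ for all real $\omega$. Also $\lambda_+\ne b$ everywhere:

- for $\omega b\ne0$ this follows from (13);
- if $b=0$, then $\lambda_+=q\ne0$;
- at $\omega=0$, $\lambda_+=1+g\ne1-g$.

Furthermore $|\lambda_+|\ge|q|/2\ge c(1+\omega^2)$, so $\lambda_-/\lambda_+$, $b/\lambda_+$ and $f/\lambda_+$ tend to $0$ as $|\omega|\to\infty$. By compactness, $\sup_\omega|\lambda_-/\lambda_+|<1$ and $\inf_\omega|1-b/\lambda_+|>0$.

The function $z=f/\lambda_+$ satisfies $z(0)=1$ and $(z-1)(bz-f)=2\nu s^2z$. Hence $z(j\omega)=1+\nu\omega^2/g+o(\omega^2)$, and $\Lambda>1$.

For $n<N$, the leading principal minors of $Z$ are $Q_n=(\lambda_+^{n+1}-\lambda_-^{n+1})/(\lambda_+-\lambda_-)$. Uniformly in $\omega$, we have $|P_n|,|Q_n|\le C|\lambda_+|^n$ for all $n$, and $|P_N|\ge c|\lambda_+|^N$ for large $N$. Cramer's rule gives, for $i\ge k$,
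$$
(Z^{-1})_{ik}=\frac{f^{\,i-k}Q_{k-1}P_{N-i}}{P_N},\qquad (Z^{-1})_{ki}=\frac{b^{\,i-k}Q_{k-1}P_{N-i}}{P_N}.
$$
Since $|b|\le|f|$, every entry has modulus at most $C\Lambda^N/(1+\omega^2)$. Hence $\|G_N\|_\infty\le CN\Lambda^N$ for large $N$. By (1), $|\dot H|\le C(|v|^2+|\Delta|^2+|d|^2)$, and integration gives $\Gamma_N\le CN^2\Lambda^{2N}$.

Conversely, disturb only the first vehicle. The supremum of $v_N(t)^2$ over $t$ and $\|d_1\|_2\le1$ is the squared $L_2$ norm of the impulse response. By Parseval's identity,
$$
\Gamma_N\ge c\int_{\mathbb R}\frac{\omega^2|f|^{2N-2}}{|P_N|^2}\,d\omega\ge c\int_{\mathbb R}\frac{\omega^2}{|\lambda_+|^2}\,|z|^{2N-2}\,d\omega .
$$
Restrict the integral to an interval on which $|z|\ge\Lambda-\delta$, take $N$th roots, and let $N\to\infty$ and then $\delta\to0$. This gives $\liminf\Gamma_N^{1/N}\ge\Lambda^2$. ∎

## References

[1] P. Seiler, A. Pant, K. Hedrick. Disturbance propagation in vehicle strings. *IEEE Trans. Automat. Control* 49, 2004.

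[2] P. Barooah, J. P. Hespanha. Error amplification and disturbance propagation in vehicle strings with decentralized linear control. *IEEE Conf. Decision and Control*, 2005.

[3] S. Knorn, A. Donaire, J. C. Agüero, R. H. Middleton. Passivity-based control for multi-vehicle systems subject to string constraints. *Automatica* 50, 2014.

[4] H. Hao, P. Barooah. Control of large 1D networks of double integrator agents: role of heterogeneity and asymmetry on stability margin. arXiv:1011.0791.

[5] I. Herman, D. Martinec, Z. Hurák, M. Šebek. Nonzero bound on Fiedler eigenvalue causes exponential growth of H-infinity norm of vehicular platoon. *IEEE Trans. Automat. Control* 60, 2015.

[6] C. E. Cantos, D. K. Hammond, J. J. P. Veerman. Transients in the synchronization of asymmetrically coupled oscillator arrays. *Eur. Phys. J. Special Topics* 225, 2016.

[7] I. Herman, D. Martinec, J. J. P. Veerman. Transients of platoons with asymmetric and different Laplacians. arXiv:1504.06075.

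[8] P. E. Baldivieso, J. J. P. Veerman. Stability conditions for coupled autonomous vehicles formations. arXiv:1902.06873.

[9] D. Martinec, I. Herman, M. Šebek. On the necessity of symmetric positional coupling for string stability. arXiv:1603.06970.

[10] A. Farnam, A. Sarlette. String stability towards leader thanks to asymmetric bidirectional controller. arXiv:1603.05498.

[11] I. Herman, S. Knorn, A. Ahlén. Disturbance scaling in bidirectional vehicle platoons with different asymmetry in position and velocity coupling. arXiv:1604.00868; *Automatica* 82, 13–20, 2017.

[12] J. Hansson, E. Tegling. A closed-loop design for scalable high-order consensus. *IEEE Conf. Decision and Control*, 2023.

[13] C. Castro, E. Zuazua. Concentration and lack of observability of waves in highly heterogeneous media. *Arch. Ration. Mech. Anal.* 164, 2002.

[14] F. Fanelli, E. Zuazua. Weak observability estimates for 1-D wave equations with rough coefficients. *Ann. Inst. H. Poincaré Anal. Non Linéaire* 32, 245–277, 2015.

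[15] S. Beraha, J. Kahane, N. J. Weiss. Limits of zeroes of recursively defined polynomials. *Proc. Natl. Acad. Sci. USA* 72, 1975.
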